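# Convergence and Stability of a Safeguarded Three-Step Process for General Nonlinear Implicit Variational Inequalities under Pointwise Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the general nonlinear implicit variational inequality of Liu, Kang, and Ume in a Hilbert space. The unperturbed problem is assumed to satisfy a contraction condition, weaker than theirs, with a known constant. We add a safeguard to their perturbed three-step process and prove, under their conditions on step sizes and errors, that pointwise convergence of the approximate resolvents suffices for strong convergence. No Lipschitz condition, continuity, or monotonicity is required of the approximations. The process stores a growing list of points and uses at most seven approximate resolvents per step. Under the hypotheses of Liu, Kang, and Ume, its steps are eventually theirs. We also bound the limiting error for nonvanishing perturbations and characterize the step sizes that give stability for vanishing ones. For approximate iteration maps with Lipschitz constant $L\ge1$, we determine the optimal order of accuracy in terms of their error along the exact orbit.

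## 1. Introduction

The resolvent of a variational inclusion is rarely available exactly, so iterative methods are run with a sequence of approximations to it. In 1994, Hassouni and Moudafi [11] analyzed such a perturbed algorithm, and Adly [1] and Huang [12] treated wider classes of inclusions. In 2003, Fang and Huang [7] developed the resolvent technique for $H$-monotone operators. In 2008, Liu, Kang, and Ume [19, Theorem 3.5] proved unique solvability of a general nonlinear implicit variational inequality, together with convergence and stability of a perturbed three-step process of the type in [22]. For special cases of this problem, the classical solvability condition of Noor and Oettli [23] has been relaxed by Nesterov and Scrimali [21], Wachsmuth [24], and Adly, Cojocaru, and Le [2].

Besides pointwise convergence of the resolvents, the theorem in [19] requires the Lipschitz and monotonicity constants of the approximate problems to converge to those of the exact problem. The approximate iteration maps are then eventually contractions with a common constant, as in Bonsall's theorem [5]. Nadler [20] showed that, in infinite dimensions, fixed points of pointwise convergent contractions need not converge without a common constant. The recent results known to us also control the perturbations uniformly. Baldan et al. [3, 4] use monotone nonexpansive approximations in finite dimensions. Le, Mordukhovich, and Théra [15] allow nonvanishing errors but bound them at every iterate. Pointwise convergence gives no such bound, because the iterates move, and a Galerkin discretization can destroy the contraction property (Example 4.1).

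In this paper we remove the uniform control. Suppose that the exact iteration map $T$ is a contraction with known constant $\theta$ and fixed point $\xi$. For arbitrary maps $T_n$, and step sizes and errors as in [19], our safeguarded three-step process satisfies
$$
\limsup_{n\to\infty}\|\xi_n-\xi\|\le \frac{40}{(1-\theta)^2}\,\sup_{x}\,\limsup_{n\to\infty}\|T_n(x)-T(x)\|. \tag{1.1}
$$
In the classical estimate, the supremum and the upper limit occur in the opposite order. Theorem 3.7 contains [19, Theorem 3.5], dispenses with its hypotheses (3.9) and (3.11), and replaces its stability condition (3.15) by a necessary and sufficient one. It also applies throughout the solvability range of [21] and under the global form of the conditions in [24]. We claim no novelty for solvability in those ranges. Section 4 shows that neither the safeguard nor the knowledge of $\theta$ can be omitted in general, and gives matching accuracy bounds for Lipschitz approximations.

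Several ideas are borrowed. The anchor updates below follow the pattern of finite injury arguments [8], and the selection and stopping rules are of Lepskii type [16]. Safeguards are familiar from accelerated fixed point methods such as [25]. There the test uses the exact operator, which is unavailable here.

## 2. Preliminaries

Let $X\ne\{0\}$ be a real Hilbert space with identity operator $I$. Let $H,g,m,A,B,C,D,E:X\to X$ and $N,M:X\times X\to X$ be operators, let $W$ be a multivalued operator from $X\times X$ to $X$, and let $f\in X$. Put
$$
G=g-m,\qquad F(x)=N(A(x),B(x))-M(C(x),D(x)).
$$
The *general nonlinear implicit variational inequality* of [19] asks for $u\in X$ with
$$
f\in F(u)+W(G(u),E(u)). \tag{2.1}
$$
Two special cases will be used.

(A) If $G=E=I$ and $W(\cdot,x)$ is the normal cone operator of a nonempty closed convex set $K(x)$, then (2.1) is the quasivariational inequality of [21, 23].

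(B) If $g=I$ and $W$ does not depend on its second argument, then (2.1) is the quasi-generalized equation of [24].

**Definition 2.1** (see [7]). The operator $H$ is *strongly monotone* with constant $s>0$ if $\langle H(x)-H(y),x-y\rangle\ge s\|x-y\|^2$ for all $x,y\in X$. A monotone multivalued operator $W_0$ is *$H$-monotone* if $(H+\rho W_0)(X)=X$ for every $\rho>0$. Its resolvent is $R^H_{W_0,\rho}=(H+\rho W_0)^{-1}$.

**Definition 2.2** (cf. [10]). A sequence of maps $\Gamma_n:X\to X$ is *stable at* $\xi$ if every sequence $\{x_n\}$ with $\|x_{n+1}-\Gamma_n(x_n)\|\to0$ converges to $\xi$.

**Lemma 2.3** (see [18]). *Let nonnegative sequences satisfy $\alpha_{n+1}\le(1-t_n)\alpha_n+t_n\beta_n+\gamma_n$ for all large $n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\beta_n\to0$, and $\sum\gamma_n<\infty$. Then $\alpha_n\to0$.*

**Lemma 2.4** (see [14]). *A Lipschitz map from a subset of the Euclidean plane into the plane extends to the whole plane with the same Lipschitz constant.*

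We also need the following standard property of resolvents.

**Lemma 2.5.** *In the setting of Definition 2.1, $R=R^H_{W_0,\rho}$ is single-valued and $s^{-1}$-Lipschitz, and*
$$
\Big\|R(z)-R(z')-\frac{z-z'}{2s}\Big\|\le\frac{\|z-z'\|}{2s},\qquad\forall z,z'\in X. \tag{2.2}
$$

*Proof.* For $y\in R(z)$ and $y'\in R(z')$, monotonicity of $W_0$ gives
$$
\langle z-z',y-y'\rangle\ge\langle H(y)-H(y'),y-y'\rangle\ge s\|y-y'\|^2 .
$$
This proves the first two assertions, and completing the square gives (2.2). ∎

## 3. Existence, convergence, and stability

Fix $\rho>0$ and write
$$
R_x=R^H_{W(\cdot,E(x)),\rho},\qquad Y(x)=H(G(x))-\rho F(x)+\rho f,\qquad J(x)=R_x(Y(x)).
$$
For an operator $Z$, let $\Delta Z$ stand for $Z(x)-Z(y)$. Our hypotheses concern only the unperturbed problem.

(c1) $H$ is strongly monotone with constant $s$, and $W(\cdot,E(x))$ is $H$-monotone for each $x\in X$.

(c2) There is $\eta\ge0$ with $\|R_x(z)-R_y(z)\|\le\eta\|\Delta E\|$ for all $x,y,z\in X$.

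(c3) There are a homeomorphism $\Lambda$ of $X$ onto itself and $\theta\in(0,1)$ such that
$$
\Big\|\Delta\Lambda-\Delta G+\frac{\Delta Y}{2s}\Big\|+\frac{\|\Delta Y\|}{2s}+\eta\|\Delta E\|\le\theta\|\Delta\Lambda\|,\qquad\forall x,y\in X. \tag{3.1}
$$

Condition (c3) combines nearness in the sense of Campanato [6] with the reflection of resolvents used by Lions and Mercier [17].

**Lemma 3.1.** *Under (c1)–(c3), the map $T=(\Lambda-G+J)\circ\Lambda^{-1}$ is $\theta$-Lipschitz. Problem (2.1) has exactly one solution $u$, and $\xi=\Lambda(u)$ is the fixed point of $T$.*

*Proof.* The difference $T(\Lambda(x))-T(\Lambda(y))$ equals
$$
\Big[\Delta\Lambda-\Delta G+\frac{\Delta Y}{2s}\Big]+\Big[R_x(Y(x))-R_x(Y(y))-\frac{\Delta Y}{2s}\Big]+\big[R_x(Y(y))-R_y(Y(y))\big].
$$
By (2.2), (c2), and (3.1), its norm is at most $\theta\|\Delta\Lambda\|$. Hence $T$ has a unique fixed point. Finally, $\Lambda(u)$ is fixed exactly when $G(u)=J(u)$. This means $Y(u)\in H(G(u))+\rho W(G(u),E(u))$, which is (2.1). ∎

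**Remark 3.2.** Condition (c3) holds in the following situations. In (ii) and (iii), $\Lambda$ is strongly monotone and Lipschitz, hence a homeomorphism onto $X$, and the first term in (3.1) vanishes.

(i) Under the hypotheses of [19, Theorem 3.5], conditions (c1) and (c2) hold, $Y$ and $E$ are Lipschitz, and estimates (3.16)–(3.21) of that paper give $\theta_0<1$ with
$$
\|x-y-\Delta G\|+s^{-1}\|\Delta Y\|+\eta\|\Delta E\|\le\theta_0\|x-y\|. \tag{3.2}
$$
The triangle inequality yields (3.1) with $\Lambda=I$ and any $\theta\in[\theta_0,1)$.

(ii) In case (A), let $H=I$, assume (c2), and let $F$ be $\mu$-strongly monotone and $\nu$-Lipschitz. Take $\Lambda=(I+\rho F)/2$. With $a=x-y\neq0$ and $b=\rho\Delta F$, condition (3.1) reads $\|a-b\|+2\eta\|a\|\le\theta\|a+b\|$. We have $\|a+b\|\le(1+\rho\nu)\|a\|$ and
$$
\|a+b\|-\|a-b\|=\frac{4\langle a,b\rangle}{\|a+b\|+\|a-b\|}\ge\frac{2\rho\mu}{\sqrt{1+\rho^2\nu^2}}\|a\|.
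$$
Thus (c3) holds if $\eta<\rho\mu/\sqrt{1+\rho^2\nu^2}$. Since $R_x$ is the projection $P_{K(x)}$ for every $\rho$, taking $\rho$ large covers the range $\eta<\mu/\nu$ of [21].

(iii) In case (B), let $H=I$ and $\eta=0$. Suppose that $F$ is strongly monotone and Lipschitz, $m$ is nonexpansive, and $\langle\Delta F,\Delta G\rangle\ge c\|x-y\|^2$ for some $c>0$. The last inequality is the pair monotonicity of [2], and it follows from the global form of the conditions in [24, Assumption 18 and Lemma 20]. Then (c3) holds with $\Lambda=(G+\rho F)/2$, because $\Lambda$ is Lipschitz and
$$
\|\Delta G-\rho\Delta F\|^2\le\|\Delta G+\rho\Delta F\|^2-4\rho c\|x-y\|^2 .
$$

Now let $J_n:X\to X$, $n\ge0$, be **arbitrary** maps, regarded as approximations of $J$. The choice in [19] is
$$
J_n(x)=R^{H_n}_{W_n(\cdot,E(x)),\rho}(Y(x)). \tag{3.3}
$$
Put $T_n=(\Lambda-G+J_n)\circ\Lambda^{-1}$ and
$$
\delta=\sup_{x\in X}\limsup_{n\to\infty}\|J_n(x)-J(x)\|=\sup_{x\in X}\limsup_{n\to\infty}\|T_n(x)-T(x)\|. \tag{3.4}
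$$
For (3.3), the equality $\delta=0$ is exactly hypothesis (3.10) of [19]. We also set
$$
\kappa=\frac{1-\theta}{2},\qquad\gamma=\frac{1+\theta}{2},
$$
so that $\gamma=1-\kappa=\theta+\kappa$, $\kappa<\frac12<\gamma$, and $\theta\le\gamma^2$.

**Algorithm 3.3.** Let $a_n,b_n,c_n\in[0,1]$ and $p_n,q_n,r_n\in X$ satisfy
$$
\sum_{n=0}^\infty a_n=\infty,\qquad\sum_{n=0}^\infty\|p_n\|<\infty,\qquad\omega_n:=\|q_n\|+b_n\|r_n\|\to0. \tag{3.5}
$$
Choose a sequence $\{k(n)\}$ of nonnegative integers in which every nonnegative integer occurs infinitely often, and put $\ell_n=1+\max_{j\le n}k(j)$. Given $u_0\in X$, set $\xi_0=\Lambda(u_0)$.

The algorithm maintains *anchors* $z_0,z_1,\dots$, initially all equal to $\xi_0$, and an integer $\tau$, initially $1$. We write $d_k=\tau\gamma^k$, with the current value of $\tau$. Stage $n\ge0$ consists of four steps.

*Step 1.* Let $k=k(n)$ and $y=T_n(z_k)$. If $k=0$, replace $\tau$ by $\max\{\tau,\lceil\|y-z_0\|/(2\kappa)\rceil\}$. Then, whatever the value of $k$, replace $z_{k+1}$ by $y$ if $\|y-z_{k+1}\|>\kappa d_k$.

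*Step 2.* Let $j\le\ell_n$ be the largest index such that $\|z_j-z_k\|\le3d_k$ for all $k<j$. Put $\zeta_n=z_j$.

*Step 3.* Define $S_n:X\to X$ as follows. Given $x$, look for the least $k\le\ell_n$ with
$$
2d_k\le\kappa\|T_n(x)-\zeta_n\|. \tag{3.6}
$$
If such a $k$ exists and
$$
\|T_n(x)-T_n(z_k)\|>\theta\|x-z_k\|, \tag{3.7}
$$
put $S_n(x)=\zeta_n$. Otherwise put $S_n(x)=T_n(x)$.

*Step 4.* Define $\Gamma_n(x)$ by
$$
\begin{aligned}
w&=(1-c_n)x+c_nS_n(x)+r_n,\\
v&=(1-b_n)x+b_nS_n(w)+q_n,\\
\Gamma_n(x)&=(1-a_n)x+a_nS_n(v)+p_n.
\end{aligned} \tag{3.8}
$$
Set $\xi_{n+1}=\Gamma_n(\xi_n)$ and $u_{n+1}=\Lambda^{-1}(\xi_{n+1})$.

**Remark 3.4.** With $\Lambda=I$, the choice (3.3), and $T_n$ in place of $S_n$, formula (3.8) is the process of [19]. Stage $n$ evaluates $T_n$ at most seven times, and each evaluation uses $J_n$ and $\Lambda^{-1}$ once. Neither $J$ nor $\delta$ is used. Only $\ell_n+1$ anchors are stored, and $\ell_n$ may grow arbitrarily slowly. Steps 1–3 do not involve $\xi_n$ for $n\ge1$, so $\{\Gamma_n\}$ is a fixed sequence of maps once $u_0$ is chosen.

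We first show that the anchors settle down, as far as the size of $\delta$ permits.

**Lemma 3.5.** *Assume (c1)–(c3) and $\delta<\infty$. Then $\tau$ is eventually constant. With the final values of $d_k$, call an index $i\ge0$ admissible if $\kappa d_k>2\delta$ for all $k<i$. Then*
$$
\inf\{d_i:i\text{ admissible}\}\le2\delta/\kappa. \tag{3.9}
$$
*For each admissible $i$, the anchors $z_0,\dots,z_i$ are eventually constant, and their final values satisfy*
$$
\|z_k-\xi\|\le d_k+\frac{\delta}{2\kappa},\qquad 0\le k\le i. \tag{3.10}
$$
*Moreover, for all large $n$,*
$$
\|\zeta_n-\xi\|\le4d_i+\frac{\delta}{2\kappa}. \tag{3.11}
$$

*Proof.* The anchor $z_0$ never changes, and $\{T_n(z_0)\}$ is bounded by (3.4). Hence the nondecreasing integer $\tau$ is bounded and eventually constant. If $\delta=0$, every index is admissible. If $\delta>0$, the first $i$ with $\kappa d_i\le2\delta$ is admissible. This proves (3.9).

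At the infinitely many stages with $k(n)=0$, we have $\|T_n(z_0)-z_0\|\le2\kappa d_0$. Therefore
$$
2\kappa\|z_0-\xi\|=(1-\theta)\|z_0-\xi\|\le\|T(z_0)-z_0\|\le2\kappa d_0+\delta,
$$
which is (3.10) for $k=0$.

Let $k<i$, and suppose that $z_k$ is eventually constant and satisfies (3.10). Since $\delta<\kappa d_k/2$, from some stage on $\tau$ and $z_k$ are constant and $\|T_n(z_k)-T(z_k)\|\le\kappa d_k/2$. Any two of these later values $T_n(z_k)$ differ by at most $\kappa d_k$. Thus Step 1 changes $z_{k+1}$ at most once more. Its final value satisfies $\|T_n(z_k)-z_{k+1}\|\le\kappa d_k$ at all sufficiently late stages with $k(n)=k$. Consequently $\|T(z_k)-z_{k+1}\|\le\kappa d_k+\delta$, and
$$
\|z_{k+1}-\xi\|\le\kappa d_k+\delta+\theta\Big(d_k+\frac{\delta}{2\kappa}\Big)=d_{k+1}+\frac{\delta}{2\kappa}.
$$
This completes the induction.

For $k<i$, (3.10) and admissibility give $\|z_i-z_k\|\le2d_k+\delta/\kappa\le3d_k$. Since $\ell_n\to\infty$, the index chosen in Step 2 is eventually at least $i$. The rule in Step 2 then gives $\|\zeta_n-z_i\|\le3d_i$, and (3.11) follows. ∎

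The next lemma converts the pointwise information (3.4) into an estimate that is uniform on $X$. For $\lambda>0$, put
$$
V_\lambda(x)=\max\{\|x-\xi\|-\lambda,0\}.
$$
This function is convex and $1$-Lipschitz.

**Lemma 3.6.** *Assume (c1)–(c3) and $\delta<\infty$. For each $\lambda>10\delta/\kappa^2$ there is $n_0$ such that*
$$
V_\lambda(S_n(x))\le\gamma V_\lambda(x),\qquad\forall x\in X,\ n\ge n_0. \tag{3.12}
$$

*Proof.* Put $\delta'=\kappa^2\lambda/10>\delta$. By (3.9), choose an admissible $i$ with $d_i\le2\delta'/\kappa$. By Lemma 3.5 and (3.4), there is $n_0$ such that, for $n\ge n_0$, we have $\ell_n\ge i$, the values $\tau,z_0,\dots,z_i$ are final, and
$$
\|\zeta_n-\xi\|\le9\delta'/\kappa,\qquad\|T_n(z_k)-T(z_k)\|\le\delta'\quad(0\le k\le i). \tag{3.13}
$$
Fix $n\ge n_0$ and $x\in X$, and put $y=T_n(x)$.

If $S_n(x)=\zeta_n$, then $V_\lambda(S_n(x))=0$ by (3.13). Assume from now on that $S_n(x)\ne\zeta_n$, so that $S_n(x)=y$.

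If $\kappa\|y-\zeta_n\|<2d_i$, then $\|y-\xi\|\le4\delta'/\kappa^2+9\delta'/\kappa\le\lambda$, and again $V_\lambda(S_n(x))=0$.

In the remaining case, the index $k$ of Step 3 exists, $k\le i$, and (3.7) is false. By (3.10) and (3.13),
$$
\begin{aligned}
\|y-\xi\|&\le\|y-T_n(z_k)\|+\|T_n(z_k)-T(z_k)\|+\|T(z_k)-\xi\|\\
&\le\theta\|x-\xi\|+2\theta\|z_k-\xi\|+\delta'\\
&\le\theta\|x-\xi\|+2d_k+\gamma\delta'/\kappa .
\end{aligned}
$$
By (3.6) and (3.13), $2d_k\le\kappa\|y-\xi\|+9\delta'$. Substitute this, rearrange, and divide by $1-\kappa=\gamma$. Since $\theta\le\gamma^2$ and $\kappa<\gamma$, we obtain
$$
\|y-\xi\|\le\gamma\|x-\xi\|+10\delta'/\kappa=\gamma\|x-\xi\|+(1-\gamma)\lambda .
$$
Subtracting $\lambda$ proves (3.12). ∎

We can now prove the main result.

**Theorem 3.7.** *Assume (c1)–(c3). Let $J_n:X\to X$ be arbitrary maps, let $\delta$ be given by (3.4), and run Algorithm 3.3. Then (2.1) has a unique solution $u$, and the following hold with $\xi=\Lambda(u)$.*

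(a) *If $\delta<\infty$, then*
$$
\limsup_{n\to\infty}\|\Lambda(u_n)-\Lambda(u)\|\le\frac{40\,\delta}{(1-\theta)^2},\qquad\limsup_{n\to\infty}\|\zeta_n-\xi\|\le\frac{17\,\delta}{1-\theta}. \tag{3.14}
$$
*In particular, if $J_n(x)\to J(x)$ for each $x\in X$, then $u_n\to u$ strongly.*

(b) *Let $\delta=0$. For a sequence $\{x_n\}\subset X$, put $\epsilon_n=\|x_{n+1}-\Gamma_n(x_n)\|$. Then $x_n\to\xi$ implies $\epsilon_n\to0$. The process $\{\Gamma_n\}$ is stable at $\xi$ if and only if*
$$
\liminf_{n\to\infty}\,(a_n+\dots+a_{n+l-1})>0\quad\text{for some integer }l\ge1. \tag{3.15}
$$

(c) *At every stage at which $T_n$ is $\theta$-Lipschitz, $S_n=T_n$.*

*Proof.* Existence and uniqueness are given by Lemma 3.1. Part (c) holds because (3.7) is impossible for a $\theta$-Lipschitz map. The second estimate in (3.14) follows from (3.9) and (3.11).

Fix $\lambda>10\delta/\kappa^2$ and let $n\ge n_0$. By Lemma 3.6 and the convexity and Lipschitz continuity of $V_\lambda$, the points in (3.8) satisfy
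$$
V_\lambda(w)\le V_\lambda(x)+\|r_n\|,\qquad V_\lambda(v)\le V_\lambda(x)+\omega_n. \tag{3.16}
$$
Hence, for all $x\in X$,
$$
V_\lambda(\Gamma_n(x))\le(1-\kappa a_n)V_\lambda(x)+a_n\omega_n+\|p_n\|. \tag{3.17}
$$
Lemma 2.3 and (3.5) give $V_\lambda(\xi_n)\to0$, that is, $\limsup_n\|\xi_n-\xi\|\le\lambda$. Letting $\lambda$ decrease to $10\delta/\kappa^2$ proves the first estimate in (3.14). When $\delta=0$, continuity of $\Lambda^{-1}$ gives $u_n\to u$.

From now on let $\delta=0$, so that every $\lambda>0$ is allowed. If $x_n\to\xi$, then (3.17) gives $V_\lambda(\Gamma_n(x_n))\to0$ for every $\lambda>0$. Thus $\Gamma_n(x_n)\to\xi$ and $\epsilon_n\to0$.

Next suppose that (3.15) holds and $\epsilon_n\to0$. Choose $\beta>0$ smaller than the lower limit in (3.15). By (3.17), for large $n$,
$$
V_\lambda(x_{n+1})\le(1-\kappa a_n)V_\lambda(x_n)+\omega_n+\|p_n\|+\epsilon_n .
$$
Iterating $l$ times gives
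$$
V_\lambda(x_{n+l})\le e^{-\kappa\beta}V_\lambda(x_n)+\sum_{j=n}^{n+l-1}(\omega_j+\|p_j\|+\epsilon_j).
$$
The sum tends to zero. Lemma 2.3, applied in each residue class modulo $l$, yields $V_\lambda(x_n)\to0$. As $\lambda>0$ is arbitrary, $x_n\to\xi$.

Finally, suppose that (3.15) fails. Then there are successive disjoint blocks $I_j=\{n_j,\dots,n_j+2j\}$, $j\ge1$, with $\sum_{n\in I_j}a_n\le1/j$. Put $t_n=1-|n-n_j-j|/j$ for $n\in I_j$, and $t_n=0$ outside the blocks. Then $t_{n+1}-t_n\to0$ and $a_nt_n\to0$, while $t_n=1$ infinitely often. For a unit vector $z$, the sequence $x_n=\xi+t_nz$ does not converge to $\xi$.

Take $x=x_n$ in (3.8). For each $\lambda>0$ and all large $n$, (3.12) and (3.16) give $\|S_n(v)-\xi\|\le\lambda+t_n+\omega_n$. Therefore
$$
\epsilon_n\le|t_{n+1}-t_n|+a_n(\lambda+2t_n+\omega_n)+\|p_n\|.
$$
Thus $\limsup_n\epsilon_n\le\lambda$ for every $\lambda>0$, and the process is not stable. ∎

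**Remark 3.8.** Theorem 3.7 contains [19, Theorem 3.5]. Take $\Lambda=I$ and $\theta\in(\theta_0,1)$, with $\theta_0$ from (3.2). In that theorem $\delta=0$, and the approximate data satisfy (c1) and (c2) with constants $s_n\to s$ and $\eta_n\to\eta$. By Lemma 2.5,
$$
\|T_n(x)-T_n(y)\|\le\|x-y-\Delta G\|+s_n^{-1}\|\Delta Y\|+\eta_n\|\Delta E\|\le(\theta_0+o(1))\|x-y\|,
$$
uniformly in $x,y$. By (c), $S_n=T_n$ for large $n$. The sequence of [19] therefore satisfies $u_{n+1}=\Gamma_n(u_n)$ for large $n$, which is all that the proof of (a) uses. The stability hypothesis $a_n\ge\beta>0$ of [19] implies (3.15).

## 4. Sharpness and accuracy

The examples in this section belong to case (A), with $H=F=\Lambda=I$, $\rho=1$, and $f=0$. Then $Y=0$, $T(x)=P_{K(x)}(0)$, and (3.1) reduces to $\eta\le\theta$. Taking one-point sets $K(x)$ shows that every $\theta$-Lipschitz map $T$ arises from a problem satisfying (c1)–(c3). In the same way, every sequence $\{T_n\}$ arises from (3.3).

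We first show that the safeguard cannot be omitted, however small $\eta$ is and however the step sizes are prescribed.

**Example 4.1.** Let $X$ have an orthonormal basis $\{e_k,e_k'\}_{k\ge1}$, and denote the corresponding coordinates of $x$ by $x_k,x_k'$. For $0<\eta<1$, put
$$
K(x)=\{v\in X:v_k=\eta(x_k'+2^{-k})\text{ for all }k\}.
$$
Then $P_{K(x)}(z)=\sum_k[\eta(x_k'+2^{-k})e_k+z_k'e_k']$, so (c1)–(c3) hold with $\theta=\eta$. The finite-dimensional spaces
$$
X_j=\operatorname{span}\big(\{e_k,e_k':k<j\}\cup\{\eta e_j+e_j'\}\big)
$$
are nested and have dense union. Discretize the constraint by
$$
K_j(x)=\{v\in X_j:v_k=\eta(x_k'+2^{-k})\text{ for }k\le j\}.
$$
Then
$$
P_{K_j(x)}(z)=\sum_{k<j}\big[\eta(x_k'+2^{-k})e_k+z_k'e_k'\big]+(x_j'+2^{-j})(\eta e_j+e_j'). \tag{4.1}
$$
These projections are Lipschitz in $x$ with constant $\sqrt{1+\eta^2}$, and they converge to $P_{K(x)}(z)$ for all $x,z$. However, every point of $K_j(x)$ has $e_j'$-coordinate $x_j'+2^{-j}$. Hence $x\notin K_j(x)$ for all $x$, and none of the discrete problems has a solution.

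Run the process of [19] with zero errors and any $a_n,b_n,c_n\in[0,1]$ with $\sum a_n=\infty$. By (4.1), a stage using $K_j$ increases the $e_j'$-coordinate of the iterate by
$$
a_n\big(1+b_n(1+c_n)\big)2^{-j}\ge a_n2^{-j}.
$$
Use $K_j$ until this coordinate exceeds $j$, and then pass to $K_{j+1}$. Each level is used finitely often, so $\delta=0$, yet the iterates are unbounded. With the same approximations, Algorithm 3.3 converges strongly by Theorem 3.7.

Next we show that a bound on the contraction constant must be supplied in infinite dimensions. The proof joins an example of Nadler's type [20] to a diagonal argument of the kind used by Gold [9].

**Theorem 4.2.** *Let $X$ be infinite-dimensional, and consider any deterministic rule that assigns a point $u_n$ to each finite sequence of contractions $T_0,\dots,T_n$. Suppose that $u_n$ converges to the fixed point of $T$ whenever $T_n=T$ for all large $n$. Then there are affine contractions $T_n$, converging pointwise to the zero map, for which $\{u_n\}$ is unbounded.*

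*Proof.* Let $\{e_k\}_{k\ge1}$ be orthonormal and put
$$
U_k(x)=\big((1-k^{-2})\langle x,e_k\rangle+k^{-1}\big)e_k .
$$
This is a contraction with fixed point $ke_k$, and $U_k(x)\to0$ for each $x$. For $k=1,2,\dots$ in turn, supply $T_n=U_k$ until $\|u_n-ke_k\|\le1$. Each phase ends, by the assumption on the rule. The resulting sequence $\{T_n\}$ has the required properties. ∎

**Remark 4.3.** The dependence on $\delta$ in (3.14) is of optimal order, and the second estimate is optimal up to the factor $17$. Indeed, for a unit vector $z$, the maps $T_n(x)=\theta x$ are within $\delta$ of both $T^\pm(x)=\theta x\pm\delta z$, whose fixed points are $\pm\delta z/(1-\theta)$. We do not claim that the power of $1-\theta$ in the first estimate is optimal.

Finally, we determine the accuracy obtainable from an approximation that is Lipschitz but not contractive, as in Example 4.1. Fix $L\ge1$ and put $\sigma_k=\sum_{0\le i<k}L^i$. For $0<\varepsilon\le\frac12$, let $P\ge1$ be the least integer with $\varepsilon(L/\theta)^P>1$, and define $\psi(\varepsilon)=\varepsilon\sigma_P$. Since $P$ differs from $\log(1/\varepsilon)/\log(L/\theta)$ by at most $1$,
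$$
\psi(\varepsilon)\asymp
\begin{cases}
\varepsilon\log(1/\varepsilon),&L=1,\\[2pt]
\varepsilon^{\log(1/\theta)/\log(L/\theta)},&L>1,
\end{cases} \tag{4.2}
$$
with constants depending only on $\theta$ and $L$. A similar balance of geometric decay and growth occurs in the spectral perturbation theorem of Keller and Liverani [13].

**Theorem 4.4.** *Let $0<\theta<1\le L$ and $0<\varepsilon\le\frac12$.*

(a) *Let $T:X\to X$ be $\theta$-Lipschitz with fixed point $\xi$. Let $x_k=T^k(x_0)$ and $d=\|x_1-x_0\|$, and let $U:X\to X$ be $L$-Lipschitz with*
$$
\|U(x_k)-T(x_k)\|\le\varepsilon,\qquad\forall k\ge0. \tag{4.3}
$$
*Put $y_k=U^k(x_0)$ and $\bar d=1+\|y_1-y_0\|$. Given an integer $Q\ge1$, let $k$ be the least index below $Q$ with $\|y_{k+1}-y_k\|>\theta^k\bar d$, and let $k=Q$ if there is none. Then*
$$
\|y_k-\xi\|\le C_1\big(\theta^Q+\psi(\varepsilon)\big),
$$
*where $C_1$ depends only on $\theta$, $L$, and $d$.*

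(b) *On the Euclidean plane there are $\theta$-Lipschitz maps $T^+$ and $T^-$ and an $L$-Lipschitz map $U$ with the following properties. Both pairs $(T^\pm,U)$ satisfy (4.3) with $x_0=0$ and $d=1$, and the fixed points of $T^\pm$ are at least $\frac85\psi(\varepsilon)$ apart. Hence no method that knows only $U,x_0,\theta,L,\varepsilon$ can guarantee an error below $\frac45\psi(\varepsilon)$.*

*Proof.* (a) From $\|y_{j+1}-x_{j+1}\|\le L\|y_j-x_j\|+\varepsilon$ we get $\|y_j-x_j\|\le\varepsilon\sigma_j$. In particular, $d+\frac12\le\bar d\le d+\frac32$. Put $C_0=(2d+2)/(1-\theta)$. For every $j\le k$,
$$
\|y_k-\xi\|\le\sum_{i=j}^{k-1}\theta^i\bar d+\varepsilon\sigma_j+\frac{\theta^jd}{1-\theta}\le C_0\theta^j+\varepsilon\sigma_j. \tag{4.4}
$$
If $k\ge P$, take $j=P$ and use $\theta^P<\varepsilon L^P\le L\psi(\varepsilon)$.

If $k<P$, take $j=k$, so that $\varepsilon\sigma_j\le\psi(\varepsilon)$. When $k=Q$, the claim follows at once. When $k<Q$, the stopping rule gives
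$$
\theta^k\big(d+\tfrac12\big)<\|y_{k+1}-y_k\|\le\theta^kd+2\varepsilon\sigma_{k+1}.
$$
Hence $\theta^k<4\psi(\varepsilon)$, and (4.4) again proves the claim.

(b) For $0\le p<P$, put $\phi_p=\varepsilon(L/\theta)^p\in(0,1]$. For $k\ge0$, define
$$
\alpha_k=\sum_{p<\min\{k,P\}}\theta^p\cos\phi_p,\qquad\beta_k=\sum_{p<\min\{k,P\}}\theta^p\sin\phi_p,\qquad x_k^\pm=(\alpha_k,\pm\beta_k).
$$
Both $\alpha_k$ and $\beta_k$ increase strictly up to $k=P$ and are constant afterwards.

Fix a sign and omit it. For $p,q\le P-2$ we have $|\phi_p-\phi_q|\le|\phi_{p+1}-\phi_{q+1}|\le1$. Thus, for $0\le i\le j\le P-1$,
$$
\|x_{j+1}-x_{i+1}\|^2=\sum_{p,q=i}^{j-1}\theta^{p+q+2}\cos(\phi_{p+1}-\phi_{q+1})\le\theta^2\|x_j-x_i\|^2 .
$$
For $i<P$, this estimate and the monotonicity of the coordinates give
$$
\|x_{P+1}-x_{i+1}\|=\|x_P-x_{i+1}\|\le\theta\|x_{P-1}-x_i\|\le\theta\|x_P-x_i\| .
$$
By Lemma 2.4, the map $x_k^\pm\mapsto x_{k+1}^\pm$ extends to a $\theta$-Lipschitz map $T^\pm$ of the plane. Its fixed point is $x_P^\pm$, and $\|T^\pm(0)\|=1$. Since $\sin\phi\ge\frac45\phi$ on $[0,1]$,
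$$
\|x_P^+-x_P^-\|=2\beta_P\ge\tfrac85\,\varepsilon\sigma_P=\tfrac85\,\psi(\varepsilon).
$$

It remains to construct $U$. Let $U_1:\mathbb R\to\mathbb R$ interpolate $U_1(\alpha_k)=\alpha_{k+1}$, $0\le k\le P$, linearly. Let $U_2$ be the odd function that interpolates $U_2(\beta_k)=\beta_{k+1}-\beta_1$, $0\le k\le P$, linearly. Extend both by constants beyond the outermost nodes. Their nonzero slopes are positive and equal, respectively,
$$
\theta\,\frac{\cos\phi_{k+1}}{\cos\phi_k}\le\theta,\qquad\theta\,\frac{\sin\phi_{k+1}}{\sin\phi_k}\le\theta\,\frac{\phi_{k+1}}{\phi_k}=L\qquad(0\le k\le P-2),
$$
because $\cos\phi$ and $(\sin\phi)/\phi$ decrease on $(0,1]$. Therefore $U(\alpha,\beta)=(U_1(\alpha),U_2(\beta))$ is $L$-Lipschitz, and
$$
\|U(x_k^\pm)-T^\pm(x_k^\pm)\|=\beta_1=\sin\varepsilon\le\varepsilon,\qquad\forall k\ge0.
$$
Any point of the plane is at distance at least $\frac45\psi(\varepsilon)$ from one of the two fixed points. ∎

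**Remark 4.5.** Assume (c1)–(c3), and suppose that the maps $T_n$ are all $L$-Lipschitz and converge pointwise to $T$. The orbit $\{T^k(x_0)\}$ is relatively compact, so $T_n\to T$ uniformly on it. For large $n$, condition (4.3) therefore holds with $U=T_n$ and some $\varepsilon_n\to0$. Theorem 4.4(a), with $Q=n$, then approximates $\Lambda(u)$ with error $O(\theta^n+\psi(\varepsilon_n))$, without knowledge of $L$ or $\varepsilon_n$. This rate concerns the stopped iteration, which uses up to $n$ evaluations of $T_n$. We do not claim it for Algorithm 3.3.
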